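# The Importance of Being Odd: Rings and Optimal Allocations in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the class of each worker is known, allocations with the same degrees look identical under the class-average objectives of Tarable, Nordio, Leonardi and Ajmone Marsan. We ask which allocation maximizes the true mutual information between tasks and answers. We answer for a class of sufficiently noisy workers, with any redundancy, any load and any number of tasks. The answer depends on one number, the squared coefficient of variation κ of the hidden reliabilities. We prove that: i) if κ > 1/2, large random regular allocations attain the optimum in the limit, and no finite allocation attains it; ii) if κ < 1/2, random regular allocations are strictly suboptimal, because rings through an odd number of workers can add information; iii) the optimal ring size takes the values 3, 5, 7, … in turn, at explicit thresholds accumulating at 1/2. For example, with uniformly distributed reliabilities, two workers per task and three tasks per worker, the optimal allocations are exactly the disjoint unions of Petersen graphs.

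## I. Introduction

A crowdsourcing requester copes with unreliable workers by giving each task to several of them. Tarable et al. [1] study how to do this when workers are grouped into classes of known average error probability. They propose mutual information as an objective. Regarding its true value as uncomputable, they replace each worker's error probability by the class average. The resulting objective depends only on how many workers of each class receive each task, so they treat the choice of workers within a class as irrelevant.

Their simulations, however, include classes whose members differ. Answers to one task then carry information about other tasks, and the true mutual information depends on who works with whom.

The standard choice is a random regular bipartite graph. Karger, Oh and Shah [2] proved that it is minimax optimal for the budget up to a constant factor. Ok et al. [3] proved that belief propagation is an optimal decoder on it when tasks have enough workers. Neither result says whether another graph with the same degrees is better.

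There are hints in both directions. For continuous answers, Liu, Steyvers and Ihler [4] relate the estimation error to the spectrum of the allocation, and balanced block designs are classically optimal in linear models [5]. Ma et al. [6] showed that, with a fixed set of workers and infinitely many tasks, identifying reliabilities requires an odd cycle in the graph of co-workers. To our knowledge, it has not been determined when random allocations are exactly optimal for bounded loads, or what replaces them otherwise.

This paper settles both points for the mutual information of a noisy class. The findings are the following.

- The information of a regular allocation is a graph-independent term plus one contribution per cycle. We compute this contribution with an error that is uniform in the cycle length and in the size of the system.
- Random regular allocations are asymptotically optimal when κ > 1/2 and suboptimal when κ < 1/2, whatever the degrees.
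- Below 1/2 there are infinitely many phases, each with its own optimal girth. Moore geometries are exactly optimal whenever they exist.

Several tools are borrowed. We use Dobrushin's induction for cluster expansions [7], and Ruelle's trace formula [8], which Pollicott applied to random matrix products [9]. Cycle corrections to free energies, including a term produced by two coinciding eigenvalues, appear in the replica and cavity calculations of [10], [11]. That Moore graphs have the most shortest cycles is known [12], [13], and we adapt that count. The Petersen graph is also extremal for an unrelated problem on independent sets [14].

Section II describes the model. Section III reduces the problem to counting cycles, Section IV derives the optimal allocations, and Section V concludes. The proofs are in the appendices.

## II. System Assumptions

There are $T$ tasks with independent uniform values $\tau_t\in\{\pm1\}$. As in [1], worker $w$ is a binary symmetric channel. Its error probability is

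$$p_w=\frac{1-\delta\eta_w}{2},$$

where the hidden variables $\eta_w\in[0,1]$ are i.i.d. and independent of the tasks. They have mean $m>0$ and variance $v>0$. We set

$$\kappa=v/m^2 .$$

Thus $\kappa$ is the squared coefficient of variation of the reliability $1-2p_w$, and $\delta$ sets its scale. All workers belong to one class, and as many as needed are available.

An allocation $G$ is a set of task–worker pairs, viewed as a simple bipartite graph. We write $d_t$ and $r_w$ for its degrees, and $\mathbf A=(a_{tw})$ for the answers. Fix integers $d,r\ge2$.

- $G$ is *feasible* if $|G|\le dT$ and $r_w\le r$ for all $w$. These are the cost and load constraints of [1].
- $G$ is *regular* if every task has $d$ workers and every employed worker has $r$ tasks.

A *$k$-ring* is a cycle through $k$ tasks and $k$ workers. The number of $k$-rings in $G$ is $c_k(G)$, and $c_{<k}=\sum_{j<k}c_j$.

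Logarithms are natural. The letter $C$ and the $O(\cdot)$ notation denote constants depending only on $d$, $r$ and the law of $\eta$. **Throughout, $0<\delta\le\delta_0$, where $\delta_0$ depends only on the same data.** In particular, $\delta_0$ does not depend on $T$ or $G$.

## III. Problem Formulation

### A. Overall mutual information

We maximize $I(G)=I(\mathbf A;\boldsymbol\tau)$, with the $\eta_w$ unobserved. Define

$$I^*=\sup\{I(G)/T:\ G\text{ regular},\ T\ge1\}.$$

The difference $I(\mathbf A;\boldsymbol\tau)-I(\mathbf A;\mathbf p)=H(\mathbf A|\mathbf p)-H(\mathbf A|\boldsymbol\tau)$ depends only on the degrees. Hence the regular allocations that reveal most about the tasks also reveal most about the workers' reputations.

Nothing is lost by restricting to regular allocations. Let

$$\operatorname{irr}(G)=\sum_t|d_t-d|+\#\{w:0<r_w<r\}.$$

**Proposition III.1.** *Every feasible allocation satisfies $I(G)\le TI^*-\delta^4\operatorname{irr}(G)/C$.*

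The proof is in Appendix D.

### B. The contribution of a ring

**Proposition III.2 (Ring formula).** *There are real numbers $I_\infty$ and*

$$\lambda=v^2\delta^4\,(1+O(\delta^2)),\qquad \alpha=1-\frac1\kappa+O(\delta^2),\qquad \beta=\frac2\kappa+O(\delta^2),$$

*independent of the allocation, such that every regular $G$ satisfies*

$$I(G)=TI_\infty-\sum_{k\ge2}c_k(G)\,\lambda^k\Big(\alpha^k+\beta k-\frac12+e_k(G)\Big),\qquad |e_k(G)|\le(C\delta^2)^k. \tag{1}$$

The proof occupies Appendices A and B.

Since $c_k\le C^kT$, formula (1) shows that $I(G)/T\to I_\infty$ along any sequence with $c_k=o(T)$ for every fixed $k$. Random regular allocations are locally tree-like [2], so their information per task converges to $I_\infty$ in probability.

The term $\alpha^k$ is the one that can make a ring useful. Heuristically, the agreement of two workers measures the product of their reliabilities. Along a path or an even ring, alternately raising and lowering the reliabilities goes unnoticed, whereas an odd ring detects it. This gain competes with the redundancy that every ring creates.

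## IV. Allocation Strategies

### A. Random regular allocation

**Proposition IV.1 (Threshold).** *If $\alpha\ge-1$, then $I^*=I_\infty$, and every feasible allocation has $I(G)<TI_\infty$. If $\alpha<-1$, then $I^*>I_\infty$. In particular, random regular allocations are asymptotically optimal if $\kappa>1/2$, and strictly suboptimal if $\kappa<1/2$.*

Suppose, for instance, that a fraction $\sigma$ of the class are spammers ($\eta=0$) and the others have $\eta=1$. Then $\kappa=\sigma/(1-\sigma)$, so the threshold lies at one third of spammers, for all $d$ and $r$.

### B. Allocations with odd rings

As $\delta\to0$, the bracket in (1) tends to

$$P_k(\kappa)=\Big(1-\frac1\kappa\Big)^k+\frac{2k}{\kappa}-\frac12 .$$

For even $k$ this is always positive. For odd $k\ge3$ it has a single zero $\kappa_k$, and it is negative exactly when $\kappa<\kappa_k$. These zeros increase to $1/2$:

$$\kappa_3\approx0.262,\qquad \kappa_5\approx0.338,\qquad \kappa_7\approx0.374,\qquad\dots$$

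Put $\kappa_1=0$. Let $\gamma_k$ be the supremum of $c_k/T$ over regular allocations with $c_{<k}=0$.

For odd $k$, a *Moore geometry of order $k$* is a regular allocation with $c_{<k}=0$ in which any two workers are at distance at most $k-1$.

**Proposition IV.2 (Phases).** *Let $k\ge3$ be odd and $\kappa_{k-2}<\kappa<\kappa_k$. Then $\gamma_k>0$, and:*

1. *$I^*=I_\infty+\lambda^k|P_k(\kappa)|\,(\gamma_k+O(\delta^2))$.*
2. *Every regular allocation with $I(G)/T\ge I^*-\lambda^k\delta^2$ has $c_{<k}=O(\delta^6T)$ and $c_k=(\gamma_k+O(\delta^2))T$.*
3. *If a Moore geometry of order $k$ exists for $(d,r)$, then one of them attains $I^*$. Every feasible allocation attaining $I^*$ is then a disjoint union of such geometries.*

Propositions IV.1 and IV.2, and the stated properties of $P_k$, are proved in Appendix C.

### C. Examples

A Moore geometry of order 3 is a Steiner system, in which any two workers share exactly one task. For $d=2$, a Moore geometry is a Moore graph, with workers on the vertices and tasks on the edges. Part 3 above and Proposition IV.1 give the following.

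| Range of $\kappa$ | Degrees | Components of an optimal allocation |
|---|---|---|
| $(0,\kappa_3)$ | any admitting a Steiner system | Steiner systems |
| $(\kappa_3,\kappa_5)$ | $d=2,\ r=3$ | Petersen graph |
| $(\kappa_3,\kappa_5)$ | $d=2,\ r=7$ | Hoffman–Singleton graph |
| $(\kappa_{k-2},\kappa_k)$ | $d=r=2$ | the $k$-ring |
| $(1/2,\infty)$ | any | no finite optimum exists |

If $\eta$ is uniform on $[0,1]$, then $\kappa=1/3$, $P_3=19/2$ and $P_5=-5/2$. Triangles of workers are then harmful and pentagons are useful. With $d=2$ and $r=3$, the requester should form independent teams of 10 workers and 15 tasks, each arranged as a Petersen graph.

## V. Concluding Remarks

For a noisy class with hidden reputations, the spread of the reliabilities decides which allocation is most informative. A large spread favors graphs without short cycles. A smaller spread favors many odd rings of one specific size.

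These statements are exact, but their scope is limited. We give no numerical value for $\delta_0$. The gains have order $\delta^{4k}$ per task, against a total of order $\delta^2$, so they are structural rather than practical. The results concern mutual information, not error probability. We also leave open the boundary values $\kappa=\kappa_k$, the sign of $\alpha+1$ at $\kappa=1/2$, and the purely combinatorial problem of finding $\gamma_k$ when no Moore geometry exists.

## Appendix A. Reduction to a Single Ring

In this appendix all graphs have degrees at most $D=\max(d,r)$, and isomorphisms map tasks to tasks. We use the standard fact that at most $C^j$ connected sets of $j$ edges contain a given edge.

For a finite edge set $S$, let

$$F(S)=|S|\log2-H(\mathbf A_S),\qquad \Phi(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(S').$$

Then $F(G)=\sum_{S\subseteq G}\Phi(S)$. Since $F$ is additive over vertex-disjoint parts, $\Phi(S)=0$ unless $S$ is connected. Since $H(\mathbf A|\boldsymbol\tau)$ depends only on the loads, a regular $G$ has $I(G)=T\cdot\text{const}-F(G)$.

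**Lemma A.1.** $|\Phi(S)|\le(C\delta^2)^{|S|}$.

*Proof.* For fixed signs $a_e$ and complex $z_e$ with $|z_e|\le\delta_1$, put

$$Z_S=\mathbb E\prod_{e=(t,w)\in S}(1+z_ea_e\tau_t\eta_w).$$

We show by induction on $|S|$ that $|Z_S/Z_{S-e}-1|\le1/2$ for all $e\in S$, if $\delta_1$ is a small constant.

Expand the product, and group the terms that contain $e$ by the connected component $K$ of $e$:

$$Z_S-Z_{S-e}=\sum_{K\ni e}\mathbb E\Big[\prod_{f=(t,w)\in K}z_fa_f\tau_t\eta_w\Big]Z_{S\setminus\bar K}.$$

Here $\bar K$ is the set of edges meeting $K$, so $|\bar K|\le2D|K|$. By induction, $|Z_{S\setminus\bar K}|\le4^{D|K|}|Z_{S-e}|$. The ratio is therefore within $\sum_{j\ge1}(4^DC\delta_1)^j\le1/2$ of 1, as claimed.

It follows that $\log Z_S$ is analytic, with $|\log Z_S|\le|S|$ and $|Z_S|\le2^{|S|}$. The function $2^{-|S|}\sum_aZ_S\log Z_S$ equals $F(S)$ when all $z_e=\delta$. It is even in each $z_e$, and setting $z_e=0$ deletes the edge $e$.

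The corresponding extension of $\Phi(S)$ is thus divisible by $\prod_ez_e^2$ and bounded by $8^{|S|}$. The Schwarz lemma in each variable gives $|\Phi(S)|\le8^{|S|}(\delta/\delta_1)^{2|S|}$. ∎

For a finite graph $G$, fix a lift $\tilde e$ of each edge $e$ to the universal cover of its component. Define

$$F^{\rm tree}(G)=\sum_{e\in G}\ \sum_{S\ni\tilde e}\frac{\Phi(S)}{|S|},$$

where $S$ ranges over the finite subtrees of that cover. The sum converges absolutely by Lemma A.1. For regular $G$, it equals $T$ times a constant.

For a connected graph $J$, let $\Theta(J)$ be $\Phi(J)$ minus those terms of $F^{\rm tree}(J)$ for which $S$ projects onto all of $J$. Grouping subtrees by their projection gives

$$F(G)-F^{\rm tree}(G)=\sum_{J\subseteq G\text{ connected}}\Theta(J). \tag{2}$$

If $J$ is a tree, it is its own cover, so $\Theta(J)=0$. In general, a subtree projecting onto $J$ has at least $|J|$ edges, so

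$$|\Theta(J)|\le(C\delta^2)^{|J|}.$$

Let $U_k$ be the infinite regular graph made of one $k$-ring with trees attached. Put $\Psi_k=\sum_J\Theta(J)$, summed over the finite connected $J\subset U_k$ that contain the ring.

**Lemma A.2.** *There is a number $I_\infty$ such that every regular $G$ satisfies*

$$I(G)=TI_\infty-\sum_kc_k(G)\big(\Psi_k+O((C\delta^6)^k)\big).$$

*Proof.* By (2), $I(G)=TI_\infty-\sum_J\Theta(J)$ for a constant $I_\infty$.

For each $k$-ring $\Gamma$ of $G$, fix a covering map from $U_k$ onto its component that takes the ring to $\Gamma$. Consider the finite connected subgraphs of $U_k$ containing the ring. Those with unicyclic image are mapped isomorphically, because a non-backtracking path leaving $\Gamma$ in such an image stays in a pendant tree. They correspond bijectively to the connected unicyclic subgraphs of $G$ containing $\Gamma$.

Every other such subgraph has an image $J$ with at least two cycles, and has at least $|J|$ edges itself. A given $J$ contains at most $2^{|J|}$ rings. Therefore

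$$\Big|\sum_J\Theta(J)-\sum_kc_k\Psi_k\Big|\le\sum_{\substack{J\text{ connected, with}\\ \text{at least two cycles}}}(C\delta^2)^{|J|}.$$

Charge each $J$ on the right to one of its shortest rings, say a $k$-ring. The graph $J$ contains either two edge-disjoint cycles or a theta graph. The three cycles of a theta graph cover each of its edges twice. In both cases $|J|\ge3k$.

The total charge of a $k$-ring is thus at most $\sum_{j\ge3k}C^j(C\delta^2)^j\le(C\delta^6)^k$. ∎

## Appendix B. Proof of Proposition III.2

Put $\epsilon=\delta^2$. By Lemma A.2, it suffices to show that

$$\Psi_k=\lambda^k\big(\alpha^k+\beta k-\tfrac12\big)+O((C\epsilon^3)^k). \tag{3}$$

We first work on the subgraph $U_{k,L}$ of $U_k$ within distance $L$ of the ring. All bounds below are uniform in $k$ and $L$.

### 1) Transfer matrices

Label the ring $t_1,w_1,\dots,t_k,w_k$, with indices modulo $k$. Let $a_i,a_i'$ be the answers of $w_i$ on $t_i,t_{i+1}$, and let $Y$ collect the answers off the ring. Given $Y$, the hidden variables on the ring are independent. Set

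$$h_i=\mathbb E[\tau_{t_i}|Y]/\delta,\qquad x_i=\mathbb E[\eta_{w_i}|Y],\qquad y_i=\mathbb E[\eta_{w_i}^2|Y].$$

In a tree, each neighboring worker changes the likelihood of a task value by a factor $1+O(\delta)$. Posterior means of tasks are therefore $O(\delta)$. Consequently, each neighboring task changes the likelihood of $\eta_w$ by a factor $1+O(\delta^2)$. Hence

$$h_i=O(1),\qquad x_i=m+O(\epsilon),\qquad y_i=m^2+v+O(\epsilon).$$

Flipping a task together with its answers shows that $h_i$ has a symmetric law.

Given $Y$, the density of the ring answers with respect to the uniform law is

$$Z=\mathbb E\Big[\prod_i(1+\delta a_i\tau_{t_i}\eta_{w_i})(1+\delta a_i'\tau_{t_{i+1}}\eta_{w_i})\,\Big|\,Y\Big]=\operatorname{tr}(N_1\cdots N_k),$$

where

$$N_i=\begin{pmatrix}1&a_i'x_i\\ a_ix_i&a_ia_i'y_i\end{pmatrix}\begin{pmatrix}1&\epsilon h_{i+1}\\ \epsilon h_{i+1}&\epsilon\end{pmatrix}.$$

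Let $\mathbf E$ average over $Y$ with its true law and over independent uniform ring answers. Under $\mathbf E$ the $N_i$ are i.i.d., and $\mathbf EZ=1$. The chain rule gives

$$F(U_{k,L})=kf_L+\mathbf E[Z\log Z], \tag{4}$$

where $f_L$ does not depend on $k$.

Drop the index, and write $(1,u)N=g(u)\,(1,\phi(u))$. Put $q(u)=m+vu/(1+mu)$. Uniformly for complex $|u|\le1/2$,

$$g=1+mau+O(\epsilon),\qquad \phi=\epsilon\big(a'q(au)+h\big)+O(\epsilon^2),\qquad \det N=\epsilon aa'v+O(\epsilon^2). \tag{5}$$

In particular, $|g-1|\le2/3$, so complex powers of $g$ are well defined.

### 2) Trace formula

Let $n$ be complex with $|n-1|\le\min(1,\kappa/4)$. For $j=0,1,2$, define

$$\mathcal L_jf=\mathbf E\big[(\det N)^j\,g^{\,n-2j}\,f\circ\phi\big]$$

on the Hardy space of the disc $|u|<1/2$. This space has the orthonormal basis $(2u)^i$, $i\ge0$.

By (5), column $i$ of $\mathcal L_j$ has norm at most $C(C\epsilon)^{i+j}$, so $\mathcal L_j$ is trace class. The symmetry $(a',h)\mapsto(-a',-h)$ fixes $g$ and negates both $\phi$ and $\det N$. Thus column $i$ vanishes when $i+j$ is odd.

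Let $\hat g,\hat\phi$ be the functions associated with the product $N_1\cdots N_k$. The map $\hat\phi$ has a unique fixed point $u_*$ in the disc, and this point is real. The number $\Lambda=\hat g(u_*)\in[3^{-k},2^k]$ is an eigenvalue of the product. Put

$$\rho=\hat\phi'(u_*)=\det(N_1\cdots N_k)/\Lambda^2 .$$

Then $Z=\Lambda(1+\rho)$ and $|\rho|\le(C\epsilon)^k$.

For $b$ analytic on the closed disc, the operator $f\mapsto b\cdot(f\circ\hat\phi)$ has trace

$$\sum_{i\ge0}[u^i]\big(b\,\hat\phi^{\,i}\big)=\frac1{2\pi\mathrm i}\oint\frac{b(u)\,du}{u-\hat\phi(u)}=\frac{b(u_*)}{1-\rho}.$$

Hence $\operatorname{tr}\mathcal L_j^k=\mathbf E[\Lambda^n\rho^j/(1-\rho)]$. Expanding $(1+\rho)^n(1-\rho)$ to second order in $\rho$ gives

$$\mathbf EZ^n=\operatorname{tr}\mathcal L_0^k+(n-1)\operatorname{tr}\mathcal L_1^k+\frac{n(n-3)}2\operatorname{tr}\mathcal L_2^k+O((C\epsilon^3)^k). \tag{6}$$

### 3) Eigenvalues

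Write the Fredholm determinant [15] as

$$\Delta_j(z)=\det(1-z\mathcal L_j)=\sum_{\ell\ge0}(-z)^\ell\Delta_{j,\ell},$$

where $\Delta_{j,\ell}$ is the sum of the principal minors of order $\ell$. Hadamard's inequality and the column bounds give

$$|\Delta_{0,\ell}|\le C^\ell(C\epsilon)^{\ell(\ell-1)},\qquad |\Delta_{1,\ell}|,\ |\Delta_{2,\ell}|\le(C\epsilon)^{\ell(\ell+1)}. \tag{7}$$

The leading coefficients are

$$\begin{aligned}
\Delta_{0,1}&=1+O(\epsilon),&\Delta_{0,2}&=\epsilon^2\big(v^2+2(n-1)m^2v\big)+O(\epsilon^3),\\
\Delta_{2,1}&=\epsilon^2v^2+O(\epsilon^3),&\Delta_{1,1}&=\epsilon^2\big(v^2+(n-2)m^2v\big)+O(\epsilon^3).
\end{aligned}$$

The two on the left follow directly from (5). Up to $O(\epsilon^3)$, the coefficient $\Delta_{1,1}$ is the coefficient of $u$ in $\epsilon^2v\,\mathbf E[a(1+mau)^{n-2}q(au)]$, which gives the stated value.

For $\Delta_{0,2}$, only the minor on $\{1,u^2\}$ matters. With $g_0=\mathbf E(1+mau)^n$, we have $\mathcal L_01=g_0+O(\epsilon)$ and

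$$\epsilon^{-2}\mathcal L_0u^2=(m^2+\mathbf Eh^2)g_0+\mathbf E\big[2mv\,au(1+mau)^{n-1}+v^2u^2(1+mau)^{n-2}\big]+O(\epsilon).$$

The multiple of $g_0$ does not affect the minor. The next term vanishes at $u=0$, and its $u^2$ coefficient is $2(n-1)m^2v+v^2$. This gives the stated value.

If $\Delta_j$ has no zero on $|z|=R$, the residue theorem gives

$$\operatorname{tr}\mathcal L_j^k=\sum_{\substack{\Delta_j(z)=0\\|z|<R}}z^{-k}-\frac1{2\pi\mathrm i}\oint_{|z|=R}z^{-k}\frac{\Delta_j'(z)}{\Delta_j(z)}\,dz. \tag{8}$$

In each case below, one term of the series for $\Delta_j$ dominates on the circle, by (7). Rouché's theorem then counts the zeros, and $|z\Delta_j'/\Delta_j|\le C$ bounds the integral by $CR^{-k}$.

*Case $j=0$.* Take $R=\epsilon^{-3}$. The quadratic term has order $\epsilon^{-4}$, while the others total $O(\epsilon^{-3})$. So there are two zeros inside. For bounded $z$ and $y$,

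$$\Delta_0(z)=1-z+O(\epsilon),\qquad \epsilon^2\Delta_0(y/\epsilon^2)=-y+y^2\Delta_{0,2}/\epsilon^2+O(\epsilon).$$

The zeros are therefore simple, with reciprocals $\omega(n)=1+O(\epsilon)$ and $\mu_0(n)=\Delta_{0,2}+O(\epsilon^3)$.

*Cases $j=1,2$.* For $|z|\le\epsilon^{-3}$ we have $\Delta_j(z)=1-z\Delta_{j,1}+O(|z|^2\epsilon^6)$. Suppose that $|\Delta_{j,1}|\ge C_0\epsilon^3$ for a large constant $C_0$, which always holds for $j=2$. Then the linear term dominates at $R=\epsilon^{-3}$. There is one zero inside, with reciprocal $\mu_j(n)=\Delta_{j,1}+O(\epsilon^3)$.

Otherwise the constant term dominates at $R=\epsilon^{-3}/C$, and we set $\mu_1(n)=0$. This also equals $\Delta_{1,1}+O(\epsilon^3)$.

By (8), up to errors $O((C\epsilon^3)^k)$,

$$\operatorname{tr}\mathcal L_0^k=\omega^k+\mu_0^k,\qquad\operatorname{tr}\mathcal L_1^k=\mu_1^k,\qquad\operatorname{tr}\mathcal L_2^k=\mu_2^k. \tag{9}$$

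These numbers are real for real $n$. The functions $\omega,\mu_0,\mu_2$ are analytic in $n$, because they come from simple zeros. We need $\mu_1$ only at $n=1$.

### 4) Conclusion

At $n=1$, equations (6) and (9) give, for every $k\ge2$,

$$1=\omega^k+\mu_0^k-\mu_2^k+O((C\epsilon^3)^k).$$

Letting $k\to\infty$ forces $\omega(1)=1$. Since $\mu_0(1)$ and $\mu_2(1)$ are positive and of order $\epsilon^2$, it also forces $\mu_0(1)=\mu_2(1)$. Call this common value $\lambda$.

Now differentiate (6) at $n=1$, bounding the derivatives of the analytic remainders by Cauchy's estimate:

$$\mathbf E[Z\log Z]=k\omega'(1)+k\lambda^{k-1}\big(\mu_0'(1)-\mu_2'(1)\big)+\mu_1(1)^k-\tfrac12\lambda^k+O((C\epsilon^3)^k).$$

Set $\alpha=\mu_1(1)/\lambda$ and $\beta=(\mu_0'(1)-\mu_2'(1))/\lambda$. Step 3 and Cauchy's estimate give the values of $\lambda,\alpha,\beta$ claimed in Proposition III.2.

The graphs $U_{k,L}$ with the same $L$ have the same universal cover, so $F^{\rm tree}(U_{k,L})$ is proportional to $k$. By (2), the difference $F(U_{k,L})-F^{\rm tree}(U_{k,L})$ is $O((C\epsilon^2)^k)$, which tends to 0 as $k\to\infty$. Comparing with (4), the terms proportional to $k$ must cancel exactly. The difference therefore equals the right side of (3).

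As $L\to\infty$, this difference converges to $\Psi_k$ by (2). Passing to a subsequence of $L$ along which $\lambda,\alpha,\beta$ converge proves (3). ∎

## Appendix C. Proofs of Propositions IV.1 and IV.2

### 1) Two constructions

*Completion.* Let a graph have task degrees at most $d$ and loads at most $r$. Take $dr$ disjoint copies of it. For each missing edge at a task, split the copies of that task into groups of $r$, and give each group a new worker. Treat missing edges at workers in the same way, using groups of $d$ and new tasks. The result is regular.

*Unwinding.* Let $G$ be regular, $B\subseteq G$ and $L\ge1$. Free groups are residually finite. So there is a finite group, of order $N$ say, with elements $(g_e)_{e\in B}$ in which no nonempty reduced word of length at most $L$ equals the identity. Put $g_e=1$ for $e\notin B$. For each $e=(t,w)\in G$ and each group element $x$, join $(t,x)$ to $(w,xg_e)$.

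This gives a regular allocation with $NT$ tasks that contains $N$ disjoint copies of $G\setminus B$. A cycle using lifts of edges in $B$ spells a reduced word, since a cancellation would traverse one edge twice. Hence every cycle of length at most $L$ lies in a copy of $G\setminus B$.

Unwinding with $B=G$ gives arbitrarily large girth, so $I^*\ge I_\infty$.

Next, complete a $k$-ring, and unwind all edges except those of one copy of the ring. For every $L\ge2k$, this gives an allocation whose only cycles of length at most $L$ are $k$-rings. Its density $c_k/T$ is positive and independent of $L$. In particular, $\gamma_k>0$.

### 2) Proof of Proposition IV.1

Suppose that $\alpha\ge-1$. Bernoulli's inequality gives $\alpha^k\ge1+k(\alpha-1)$. Also $\alpha+\beta-1=1/\kappa+O(\delta^2)>0$. Every bracket in (1) is therefore at least $\frac12-(C\delta^2)^k>0$.

A finite regular allocation contains a ring, so it has $I(G)<TI_\infty$. Thus $I^*=I_\infty$, and Proposition III.1 covers the irregular allocations.

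Suppose instead that $\alpha<-1$. Choose an odd $k$ with $\alpha^k+\beta k\le-1$, so that the $k$th bracket is at most $-1$. In the last construction above, the $k$-rings add at least $\lambda^kc_k/T$ per task, independently of $L$. All other rings contribute at most $\sum_{j>L/2}(C\delta^4)^j$ per task in absolute value. Taking $L$ large gives $I^*>I_\infty$. ∎

### 3) The functions $P_k$

If $k$ is even or $\kappa\ge1/2$, Bernoulli's inequality gives $P_k\ge\frac12+k/\kappa>0$.

For odd $k$, put $s=1/\kappa-1$, so that $P_k=2k(s+1)-\frac12-s^k$. On $s\ge1$ this is concave, positive at 1, and eventually negative. It therefore has a single zero $s_k>1$.

At $s=s_k$ we have $s^k\ge4k-\frac12>e^2$, so $s^2>1+4/k$. Consequently,

$$s^{k+2}>\big(1+\tfrac4k\big)\big(2k(s+1)-\tfrac12\big)>2(k+2)(s+1)-\tfrac12 .$$

Thus $s_{k+2}<s_k$. For each fixed $s>1$, $P_k$ is negative for large odd $k$. Hence $s_k\downarrow1$ and $\kappa_k\uparrow1/2$.

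### 4) Proof of Proposition IV.2

Here $P_j>0$ for $2\le j<k$, and $P_k<0$. Since $c_j\le C^jT$, formula (1) becomes

$$I(G)=TI_\infty-R(G)+\lambda^k|P_k|\big(c_k+O(\delta^2T)\big), \tag{10}$$

where $R(G)\ge\lambda^{k-1}c_{<k}/C$, and $R(G)=0$ if $c_{<k}=0$.

Let $B$ contain one edge of each ring shorter than a $k$-ring, and unwind with $L=2k$. Each edge lies in at most $C$ of the $k$-rings, so

$$c_k\le\gamma_kT+Cc_{<k}. \tag{11}$$

Substitute this into (10). For small $\delta$, half of $R(G)$ absorbs the term $C\lambda^kc_{<k}$, giving

$$I(G)\le TI_\infty+\lambda^k|P_k|(\gamma_k+O(\delta^2))T-\lambda^{k-1}c_{<k}/C.$$

Allocations approaching $\gamma_k$ supply the matching lower bound, which proves part 1. Under the hypothesis of part 2, the last inequality gives $c_{<k}=O(\lambda\delta^2T)$. Equations (10) and (11) then give the estimate of $c_k$.

For part 3, call a worker *good* if no ring shorter than a $k$-ring has a vertex within distance $k$ of it. At most $Cc_{<k}$ workers are not good.

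From a good worker $w$ there are exactly $n_k=r[(d-1)(r-1)]^{(k-1)/2}$ paths of length $k$, all ending at tasks. The $k$-rings through $w$ correspond to unordered pairs of these paths with a common endpoint. Such paths have distinct last edges, so an endpoint receives at most $d$ of them. Hence at most $M=n_k(d-1)/2$ of the $k$-rings pass through $w$.

Equality means that every endpoint is reached through all its $d$ edges. In that case the ball of radius $k$ around $w$ is a whole component. It has no shorter ring, and all its workers are within distance $k-1$ of $w$. Without shorter rings, the number of workers within distance $k-1$ is the same from every worker. The component is therefore a Moore geometry.

Conversely, in a Moore geometry, all workers of an endpoint are at distance exactly $k-1$ from $w$, since a closer one would create a shorter ring. So equality holds.

Let $W=dT/r$ be the number of workers. A Moore geometry has $kc_k=MW$, while every other connected regular allocation has

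$$kc_k\le(M-1)W+Cc_{<k}.$$

By (10), the latter has less information per task than every Moore geometry, by at least $\lambda^k/C$. There are finitely many Moore geometries with the given parameters, and $I$ is additive over components. Together with Proposition III.1, this proves part 3. ∎

## Appendix D. Proof of Proposition III.1

Let $b_j$ be $j\log2$ minus the entropy of the error pattern of one worker on $j$ tasks. Let $s_j$ now denote $j\log2$ minus the entropy of $j$ answers to one task. Let $K(G)\ge0$ be the divergence of the law of $\mathbf A$ from the product of the laws of its rows. Then

$$I(G)=\sum_wb_{r_w}-\sum_ts_{d_t}-K(G).$$

In particular, $I^*=db_r/r-s_d-K^*$, where $K^*\ge0$ is the infimum of $K(G)/T$ over regular allocations.

For bounded $j$, Taylor expansion gives

$$b_j=jb_1+\binom j2\frac{v^2\delta^4}2+O(\delta^6),\qquad s_j=\binom j2\frac{m^4\delta^4}2+O(\delta^6),$$

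with $b_1=m^2\delta^2/2+O(\delta^4)$. The sequence $s_j$ is convex for all $j$, because the answers are exchangeable and conditioning reduces entropy. With $\sigma=(s_{d+1}-s_{d-1})/2=O(\delta^4)$, it follows that

$$b_j\le \frac{jb_r}{r}-\frac{\delta^4}C\quad(0<j<r),\qquad s_j\ge s_d+\sigma(j-d)+\frac{\delta^4|j-d|}C\quad(j\ge0).$$

Since $|G|\le dT$ and $b_r/r\ge\sigma$, summing these inequalities gives

$$I(G)\le T(db_r/r-s_d)-\delta^4\operatorname{irr}(G)/C-K(G). \tag{12}$$

It remains to bound $K(G)$ from below. Delete edges at tasks of degree above $d$ until their degree is $d$, and discard idle workers. Call the result $G'$. Data processing gives $K(G)\ge K(G')$. The completion $G''$ of $G'$ from Appendix C has at least $drT$ tasks and $O(\operatorname{irr}(G))$ new edges.

The quantity $K$ is the sum of $\Phi(S)$ over the connected sets $S$ that involve at least two tasks. Such sets with two edges contribute zero, because single answers to distinct tasks are independent. By Lemma A.1, each new edge therefore changes $K$ by $O(\delta^6)$. Hence

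$$dr\,K(G')\ge K(G'')-O(\delta^6\operatorname{irr}(G))\ge drTK^*-O(\delta^6\operatorname{irr}(G)).$$

Substituting into (12) proves the proposition. ∎

## References

[1] A. Tarable, A. Nordio, E. Leonardi, and M. Ajmone Marsan, "The importance of being earnest in crowdsourcing systems," arXiv:1411.7960, 2014. Extended version: arXiv:1605.08261.

[2] D. R. Karger, S. Oh, and D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Operations Research*, vol. 62, 2014.

[3] J. Ok, S. Oh, J. Shin, and Y. Yi, "Optimal inference in crowdsourced classification via belief propagation," arXiv:1602.03619.

[4] Q. Liu, M. Steyvers, and A. Ihler, "Scoring workers in crowdsourcing: How many control questions are enough?" in *Proc. NIPS*, 2013.

[5] J. Kiefer, "Construction and optimality of generalized Youden designs," in *A Survey of Statistical Design and Linear Models*, 1975.

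[6] Y. Ma, A. Olshevsky, V. Saligrama, and C. Szepesvári, "Crowdsourcing with sparsely interacting workers," arXiv:1706.06660.

[7] R. L. Dobrushin, "Estimates of semi-invariants for the Ising model at low temperatures," *Amer. Math. Soc. Transl. Ser. 2*, vol. 177, 1996.

[8] D. Ruelle, "Zeta-functions for expanding maps and Anosov flows," *Invent. Math.*, vol. 34, 1976.

[9] M. Pollicott, "Maximal Lyapunov exponents for random matrix products," *Invent. Math.*, vol. 181, 2010.

[10] U. Ferrari, C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi, and T. Rizzo, "Finite-size corrections to disordered systems on Erdős–Rényi random graphs," *Phys. Rev. B*, vol. 88, 2013.

[11] C. Lucibello, F. Morone, and T. Rizzo, "One-dimensional disordered Ising models by replica and cavity methods," *Phys. Rev. E*, vol. 90, 2014.

[12] J. Azarija and S. Klavžar, "Moore graphs and cycles are extremal graphs for convex cycles," *J. Graph Theory*, vol. 80, 2015.

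[13] M. Fortier Bourque and B. Petri, "Kissing numbers of regular graphs," *Combinatorica*, vol. 42, 2022.

[14] G. Perarnau and W. Perkins, "Counting independent sets in cubic graphs of given girth," *J. Combin. Theory Ser. B*, vol. 133, 2018.

[15] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., Amer. Math. Soc., 2005.
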